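# On the Number of Local Minima of Calibrated Surrogate Losses for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Calauzènes, Usunier and Gallinari proved that no convex function of the scores is a calibrated surrogate loss for the Average Precision (AP), the Expected Reciprocal Rank (ERR) or the Pairwise Disagreement (PD). We determine how far from convex a surrogate loss has to be. To this end we count the valleys of its risk, that is, the connected components of a sublevel set; a convex loss has one. For $n$ items and each of the three metrics, every calibrated loss has $(n!)^{1-o(1)}$ spurious valleys on an open set of distributions, and this rate is optimal. We then allow the loss a small bias. The least possible number of valleys becomes $n(n+1)/2-O(1)$ for the AP, $(1+o(1))n^2/2$ for the PD and $\Theta(2^n)$ for the ERR. In particular, on long enough lists, a loss with at most $K$ valleys has a bias at least inverse polynomial in $K$. The lower bounds require no assumption on the form or the regularity of the loss.

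## 1 Introduction

Most algorithms for learning to rank assign a score to each item, sort the scores, and train the scoring function on a surrogate loss. The loss should be calibrated, so that minimizing its risk yields optimal rankings for the evaluation metric. Its risk should also be easy to minimize.

These two requirements can conflict. After negative results for specific families of losses [2, 8], Calauzènes, Usunier and Gallinari [4, Corollary 4] showed that no convex loss is calibrated for the AP, the ERR or the PD. They proposed the study of non-convex losses as a next step. Their theorem leaves room for a calibrated loss with only a few local minima. It also says nothing about the price of a small error in calibration.

We address both points by counting the *valleys* of the risk, which are the connected components of a sublevel set. We prove two results for all three metrics.

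* **Calibrated losses** (Theorem 5). The least possible number of valleys is $(n!)^{1-o(1)}$. For the AP and the ERR it is $n!\,2^{-\Theta(n)}$.
* **Losses with a small bias** (Theorem 6). The least possible number of valleys is quadratic in $n$ for the AP and the PD, and exponential for the ERR. We determine it within an additive 3 for the AP, a factor $1+o(1)$ for the PD, and a factor $4+o(1)$ for the ERR.

The closest earlier work is by Calauzènes and Usunier [3]. They characterized the metrics that admit a convex calibrated loss. For all other metrics, they showed that every calibrated loss has a bad local minimum for some distribution. The link between disconnected sets of optimal rankings and disconnected sublevel sets is theirs, and our Section 3.2 is a counting version of it. To our knowledge, the factorial lower bounds, the lower bounds for biased losses and the matching constructions are new.

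A different line of work keeps convexity and replaces sorting by an arbitrary decoding. The AP and the PD then require $\Theta(n^2)$ real outputs [12, 13]; see [16] for a recent result of this type on another metric. Those lower bounds do not apply to non-convex losses. Guarantees for some biased convex losses are given in [15]. We borrow from [12, 13] the linear representations of the AP and the PD, and the use of a distribution under which all rankings tie.

Section 2 sets up the problem, and Section 3 gives two general lower bounds on the number of valleys. Section 4 contains the main results and Section 5 concludes. The longest proof is postponed to Section 6.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathfrak S_n$ for the set of permutations of $[n]$, and $\mathbf 1[\cdot]$ for an indicator. The image of a set under a set-valued map is the union of the images of its points. For functions on $\mathfrak S_n$, $f\simeq g$ means that $f-g$ is constant. We set $w_k=\frac1k-\frac1{k+1}$. All constants in $O(\cdot)$ are absolute.

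## 2 Ranking Framework

### 2.1 Framework and Definitions

We use the setting of [4], with $n\ge3$ items. A ranking $\sigma\in\mathfrak S_n$ puts item $\sigma(k)$ at rank $k$. Its *prefixes* are the sets $S_k=S_k(\sigma)=\{\sigma(1),\dots,\sigma(k)\}$. A vector of scores $\mathbf s\in\mathbb R^n$ induces the rankings
$$\operatorname{argsort}(\mathbf s)=\{\sigma: s_{\sigma(1)}\ge\dots\ge s_{\sigma(n)}\}.$$
Two rankings are *adjacent* if they differ by a swap of two consecutive ranks. The *components* of a set of rankings are its connected components for this relation.

An evaluation metric is a function $r:\mathcal Y\times\mathfrak S_n\to\mathbb R$, where $\mathcal Y$ is a finite feedback space and lower values are better. Throughout, $r$ is one of the metrics of Table 1.

**Table 1:** The three metrics, with signs chosen so that they are minimized.

| Metric | Feedback | $r(y,\sigma)$ |
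|---|---|---|
| AP | $y\in\{0,1\}^n$ | $-\frac1{\sum_i y_i}\sum_{i\le j}\frac{y_iy_j}{\max(\sigma^{-1}(i),\sigma^{-1}(j))}$, and $0$ if $y=0$ |
| ERR | $y\in\{0,\dots,Y\}^n$, $Y\ge1$ | $-\sum_{k}\frac{\rho_{\sigma(k)}}k\prod_{q<k}(1-\rho_{\sigma(q)})$, where $\rho_i=\frac{2^{y_i}-1}{2^Y}$ |
| PD | $y$ a directed acyclic graph on $[n]$ | $\sum_{i\to j\in y}\mathbf 1[\sigma^{-1}(i)>\sigma^{-1}(j)]$ |

Telescoping shows that the first two metrics are sums of functions of the prefixes:
$$r_{\rm AP}(y,\cdot)\simeq-\frac1{\sum_iy_i}\sum_{k=1}^{n-1}w_k\sum_{\substack{i\le j\\ i,j\in S_k}}y_iy_j,\qquad r_{\rm ERR}(y,\cdot)\simeq\sum_{k=1}^{n-1}w_k\prod_{i\in S_k}(1-\rho_i).\tag{1}$$

A surrogate loss is a measurable function $\ell:\mathcal Y\times\mathbb R^n\to\mathbb R_+$. Let $\mathcal P$ be the simplex of distributions on $\mathcal Y$. For $p\in\mathcal P$, the inner risks are
$$L(p,\mathbf s)=\sum_yp(y)\ell(y,\mathbf s),\qquad R(p,\sigma)=\sum_yp(y)r(y,\sigma).$$
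Their infima are $\underline L(p)$ and $\underline R(p)$. The *regret* of $\sigma$ is $R(p,\sigma)-\underline R(p)$, and $\mathcal A_r(p)$ is the set of rankings with zero regret.

A *valley at level $t$* is a connected component of $\{\mathbf s:L(p,\mathbf s)<t\}$. It is *spurious* if the infimum of $L(p,\cdot)$ on it exceeds $\underline L(p)$ and every ranking it induces has positive regret. We define
$$\operatorname{val}(\ell)=\sup_{p\in\mathcal P,\ t\in\mathbb R}\ \#\{\text{valleys of }L(p,\cdot)\text{ at level }t\}.$$
A convex loss has $\operatorname{val}(\ell)=1$. If $L(p,\cdot)$ is continuous with bounded sublevel sets, then each valley is open and bounded, and $L(p,\cdot)=t$ on its boundary. Each valley then contains a point that minimizes $L(p,\cdot)$ on it, and this point is a local minimizer.

### 2.2 Outline of the Analysis

Both lower bounds start from a distribution whose optimal rankings have many components. A calibrated loss needs a valley for each component. A biased loss may ignore some components at this distribution, so we perturb the distribution in $D$ independent directions. A fixed-point argument then finds a perturbation at which the loss uses $D+1$ components at once. For the upper bounds, we build losses whose local minimizers are confined to a graph drawn in the space of scores.

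## 3 From Calibration to Valleys

### 3.1 The Framework of Calibration

Following [4], let
$$\widetilde L(p,\sigma)=\inf\{L(p,\mathbf s):\sigma\in\operatorname{argsort}(\mathbf s)\},\qquad \mathcal A_\ell(p)=\arg\min_\sigma\widetilde L(p,\sigma).$$
By definition,
$$\operatorname{argsort}\{\mathbf s:L(p,\mathbf s)<t\}=\{\sigma:\widetilde L(p,\sigma)<t\}.\tag{2}$$
Thus $\mathcal A_\ell(p)$ consists of the rankings induced by scores whose risk is arbitrarily close to $\underline L(p)$.

**Definition 1.** *The bias of $\ell$ is*
$$\operatorname{bias}(\ell)=\sup_{p\in\mathcal P}\ \max_{\sigma\in\mathcal A_\ell(p)}\big(R(p,\sigma)-\underline R(p)\big).$$
*The loss is calibrated if its bias is zero.*

By [4, Lemma 5], this is the notion of calibration used in [4, 14]. Our definition of the bias resolves ties between scores in the worst way. This makes no difference for continuous losses, since a small perturbation removes the ties. For other losses, uniformly random tie-breaking divides the bias by at most $n!$.

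We need two facts from [4]. First, for each $\sigma$ there is a distribution $p^\sigma$ with $\mathcal A_r(p^\sigma)=\{\sigma\}$ [4, Lemma 7].

Second, $\widetilde L(\cdot,\sigma)$ is continuous. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because $\ell\ge0$ and, for each $\eta>0$, all $p'$ near $p$ satisfy $p'\ge(1-\eta)p$. Consequently,
$$\mathcal A_\ell(p')\subseteq\mathcal A_\ell(p)\quad\text{for all $p'$ close enough to $p$}.\tag{3}$$

### 3.2 Valleys through Optimal Rankings

The two statements of this subsection follow the approach of [3, 4].

**Lemma 2.** *Let $\Omega\subseteq\mathbb R^n$ be connected and nonempty, with $\operatorname{argsort}(\Omega)\subseteq F$. Then $\operatorname{argsort}(\Omega)$ lies in a single component of $F$.*

*Proof.* Each set $\operatorname{argsort}(\mathbf s)$ is connected, since its members differ by permutations of blocks of tied items. For each component $C$ of $F$, consider the set of $\mathbf s\in\Omega$ such that $\operatorname{argsort}(\mathbf s)$ meets $C$. These finitely many sets are disjoint, are closed in $\Omega$, and cover $\Omega$. Hence only one is nonempty. ∎

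**Theorem 3.** *Suppose that $\ell$ is calibrated and that $\mathcal A_r(p)$ has $N\ge2$ components. Then there are a level $t$ and a nonempty open subset of $\mathcal P$ on which the inner risk has at least $N$ valleys at level $t$, at least $N-1$ of which are spurious.*

*Proof.* Let $F=\mathcal A_r(p)$ and $\sigma\in F$. For $0<\alpha\le1$, the only optimal ranking for $(1-\alpha)p+\alpha p^\sigma$ is $\sigma$. Calibration and (3) give $\sigma\in\mathcal A_\ell(p)$. Hence $\mathcal A_\ell(p)=F$.

Choose $t$ with $\underline L(p)<t<\min_{\tau\notin F}\widetilde L(p,\tau)$. By continuity and (2), the sublevel set at level $t$ induces exactly $F$ for every $p'$ in an open neighborhood $U$ of $p$. By Lemma 2, each component of $F$ has a valley of its own.

Fix $\sigma\in F$. The set of $p'\in U$ with $\mathcal A_r(p')=\{\sigma\}$ is open, and it contains the mixtures above for small $\alpha$. On this set, $\mathcal A_\ell(p')=\{\sigma\}$. The valleys of the $N-1$ components that do not contain $\sigma$ are therefore spurious. ∎

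### 3.3 The Implication of a Small Bias

The equality $\mathcal A_\ell(p)=\mathcal A_r(p)$ can fail as soon as the bias is positive. The next theorem replaces it. Its proof is a covering argument of the kind behind the polytopal Sperner lemma [6] and the lower bounds for list replicability [5, 7].

**Theorem 4.** *Let $V$ be a normed space of dimension $D\ge1$, with closed unit ball $B$ and dual $V^*$. Let $v\mapsto p_v$ be a continuous map from $B$ to $\mathcal P$. Let $F\subseteq\mathfrak S_n$, and let $a:F\to V^*$ be constant on each component of $F$. Assume that, for some $\varepsilon\ge0$:*

1. *for every $v\in B$, all rankings with regret at most $\varepsilon$ under $p_v$ belong to $F$;*
2. *for every $v\in B$, $R(p_v,\sigma)-\langle a(\sigma),v\rangle$ does not depend on $\sigma\in F$;*
3. *if $\|v\|=1$, then $\max_{\sigma,\tau\in F}\langle a(\sigma)-a(\tau),v\rangle>(D+1)\varepsilon$.*

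*Then $\operatorname{bias}(\ell)\le\varepsilon$ implies $\operatorname{val}(\ell)\ge D+1$.*

*Proof.* Let $C_1,\dots,C_N$ be the components of $F$, let $a_i$ be the value of $a$ on $C_i$, and let $P$ be the convex hull of the $a_i$. By condition 3, $P$ has nonempty interior.

Minkowski's inequality for the centroid [1, §34] states that the centroid $z_0$ of a convex body $P$ of dimension $D$ satisfies, for every $v$,
$$\langle z_0,v\rangle-\min_{x\in P}\langle x,v\rangle\ \ge\ \frac1{D+1}\max_{x,x'\in P}\langle x-x',v\rangle .$$
By condition 3 and compactness of the unit sphere, every $z$ close enough to $z_0$ satisfies
$$\langle z,v\rangle>\min_j\langle a_j,v\rangle+\varepsilon\qquad\text{whenever }\|v\|=1.\tag{4}$$
Fix such a $z$ outside the affine hull of every set of at most $D$ of the $a_i$. This is possible because these hulls are finitely many proper affine subspaces.

Let $J(v)$ be the set of indices $i$ such that $\mathcal A_\ell(p_v)$ meets $C_i$. Condition 1 gives $\mathcal A_\ell(p_v)\subseteq F$, so $J(v)\neq\emptyset$. Condition 2 gives $\langle a_i,v\rangle\le\min_j\langle a_j,v\rangle+\varepsilon$ for $i\in J(v)$. With (4), we obtain
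$$\langle a_i-z,v\rangle<0\qquad\text{whenever }\|v\|=1\text{ and }i\in J(v).\tag{5}$$

Consider the set-valued map on the compact convex set $B\times P$ given by
$$(v,x)\ \longmapsto\ \Big(\arg\max_{v'\in B}\langle x-z,v'\rangle\Big)\times\operatorname{conv}\{a_i:i\in J(v)\}.$$
Its values are nonempty and convex, and its graph is closed by (3). By Kakutani's theorem [9], it has a fixed point $(v,x)$.

If $x\ne z$, then $\|v\|=1$ and $\langle x-z,v\rangle>0$, which contradicts (5). Hence $z\in\operatorname{conv}\{a_i:i\in J(v)\}$, and the choice of $z$ forces $|J(v)|\ge D+1$.

For $t$ slightly above $\underline L(p_v)$, the sublevel set induces exactly $\mathcal A_\ell(p_v)$, by (2). By Lemma 2, it has at least $|J(v)|$ components. ∎

## 4 Nonexistence Results and Matching Constructions

**Table 2:** Bounds on the least possible value of $\operatorname{val}(\ell)$ for $n$ items.

| Metric | Calibrated, lower bound $N_n$ | Calibrated, upper bound | Small bias, lower bound $K_n$ | Small bias, upper bound $\overline K_n$ |
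|---|---|---|---|---|
| AP | $\lceil n/2\rceil!\,\lfloor n/2\rfloor!$ | $n!/2^{\lfloor n/2\rfloor}$ | $\frac{n(n+1)}2-4$ | $\frac{n(n+1)}2-1$ |
| ERR | $\lceil n/2\rceil!\,\lfloor n/2\rfloor!$ | $n!/2^{\lfloor n/2\rfloor}$ | $(\frac14-o(1))2^n$ | $2^n-1$ |
| PD | $\max_{1\le k\le n/2}(k+1)^{n-2k}$ | $n!/2^{\lfloor n/2\rfloor}$ | $\frac{n^2}2-O(n^{3/2})$ | $\frac{n(n-1)}2+1$ |

**Theorem 5.** *Let $r$ be the AP, the ERR or the PD, and let $n\ge3$.*

*(i) Every calibrated loss has $\operatorname{val}(\ell)\ge N_n$. On a nonempty open set of distributions, it has at least $N_n-1$ spurious valleys at a common level.*

*(ii) Some Lipschitz calibrated loss has $\operatorname{val}(\ell)\le n!/2^{\lfloor n/2\rfloor}$.*

For the AP and the ERR, $N_n\ge n!/2^n$. For the PD and $n\ge 8$, taking $k=\lfloor n/\ln n\rfloor$ gives $N_n\ge(n/(e^2\ln n))^n$. Both bounds are therefore $(n!)^{1-o(1)}$ for all three metrics. Since $N_n\ge2$ for every $n\ge3$, Theorem 5 contains the main result of [4].

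**Theorem 6.** *Let $r$ be the AP, the ERR or the PD. There are absolute constants $C,m_0$ and integers $K_m$ as in Table 2 with the following properties.*

*(i) If $n\ge m\ge m_0$, every loss on $n$ items with $\operatorname{bias}(\ell)\le K_m^{-C}$ has $\operatorname{val}(\ell)\ge K_m$.*

*(ii) For all $n\ge3$ and $\varepsilon>0$, some Lipschitz loss has $\operatorname{bias}(\ell)\le\varepsilon$ and $\operatorname{val}(\ell)\le\overline K_n$. Moreover, each of its inner risks has at most $\overline K_n$ local minimizers.*

For the AP and the PD, an inverse polynomial bias thus already requires about $n^2/2$ valleys. The freedom to take $m<n$ also gives a bound that does not decay with the number of items.

**Corollary 7.** *There is an absolute constant $C'$ such that, if $n\ge m_0$ and $\operatorname{val}(\ell)\le K<K_n$, then $\operatorname{bias}(\ell)\ge(2K)^{-C'}$.*

*Proof.* Take the least $m\ge m_0$ with $K_m>K$. Then $m\le n$. Since $K_m/K_{m-1}$ is bounded, $K_m=O(K)$. Apply Theorem 6(i). ∎

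We prove Theorem 5(i) in Section 4.2, both upper bounds in Section 4.3, and Theorem 6(i) in Section 6.

### 4.1 Prescribing the Ranking Risk

We work with $m\ge3$ items. Each metric is given features $\varphi_\alpha:\mathfrak S_m\to[0,1]$, indexed by $\alpha\in\mathcal I$, and a set $\mathcal Y_0$ of $M$ feedbacks.

* **AP.** For $i\le j$, let $\varphi_{ij}=\sum_{k<m}w_k\mathbf 1[i,j\in S_k]$. We treat these index pairs as unordered. The set $\mathcal Y_0$ consists of the vectors with one or two relevant items, so $M=m(m+1)/2$.
* **ERR.** For $\emptyset\ne S\subsetneq[m]$, let $\varphi_S=\mathbf 1[S\text{ is a prefix}]$. The set $\mathcal Y_0$ is $\{0,Y\}^m$, so $M=2^m$.
* **PD.** For $i\ne j$, let $\varphi_{ij}=\mathbf 1[j\text{ precedes }i]$. The set $\mathcal Y_0$ consists of the graphs with one edge, so $M=m(m-1)$.

In each case $|\mathcal I|\le M$. For $v\in\mathbb R^{\mathcal I}$, write $g_v=\sum_\alpha v_\alpha\varphi_\alpha$.

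**Lemma 8.** *Let $\theta=1/(4M^5)$. There is an affine map $v\mapsto p[v]$ from $[-1,1]^{\mathcal I}$ to the distributions on $\mathcal Y_0$ such that $R(p[v],\cdot)\simeq\theta g_v$ and every $y\in\mathcal Y_0$ has probability at least $1/(2M)$.*

*Proof.* We first find coefficients $c_y$, linear in $v$, with $|c_y|\le M^4$ and $g_v\simeq\sum_{y\in\mathcal Y_0}c_yr(y,\cdot)$.

For the PD, take $c=v$. For the AP, with $e_i$ the $i$-th unit vector,
$$\varphi_{ii}\simeq-r(e_i,\cdot),\qquad\varphi_{ij}\simeq r(e_i,\cdot)+r(e_j,\cdot)-2r(e_i+e_j,\cdot)\quad(i\neq j),$$
which gives $|c_y|\le m$.

For the ERR, let $\rho=1-2^{-Y}\ge\frac12$, and identify each $y\in\mathcal Y_0$ with its support. By (1), it suffices to solve
$$\sum_yc_y(1-\rho)^{|y\cap S|}=v_S/w_{|S|}\qquad(S\subseteq[m]),$$
with right-hand side $0$ for $S=\emptyset$ and $S=[m]$. The matrix of this system is the $m$-th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&1-\rho\end{smallmatrix}\right)$. The inverse of this $2\times2$ matrix has absolute row sums at most $2/\rho\le4$. Hence $|c_y|\le m^24^m\le M^4$.

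Now set $p[v](y)=1/M+\theta(c_y-\bar c)$, where $\bar c$ is the mean of the $c_y$. These numbers sum to one and are at least $1/(2M)$. By symmetry among the items, $\sum_{y\in\mathcal Y_0}r(y,\cdot)$ is constant. Therefore $R(p[v],\cdot)\simeq\theta g_v$. ∎

### 4.2 Optimal Rankings with Many Components

**Alternating rankings.** Split $[m]$ into groups $G_1$ and $G_2$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Let
$$h(S)=|S\cap G_1|-|S\cap G_2|.$$
A ranking is *alternating* if its odd ranks hold $G_1$ and its even ranks hold $G_2$. Equivalently, $h(S_k)\in\{0,1\}$ for all $k<m$. The function
$$g=\sum_{k<m}w_k\,h(S_k)\big(h(S_k)-1\big)\tag{6}$$
vanishes on the alternating rankings and is at least $2/m^2$ elsewhere.

This function is a combination of the ERR features, since it is a sum of functions of the prefixes. It is also a combination of the AP features, with coefficients in $[-2,2]$. Indeed, if $\xi_i=1$ on $G_1$ and $\xi_i=-1$ on $G_2$, then
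$$h(S)(h(S)-1)=\sum_{i\in S}(1-\xi_i)+2\sum_{\substack{i<j\\ i,j\in S}}\xi_i\xi_j.$$

**Rankings with markers.** Call the items $1,\dots,q$ *markers* and the others *free*. The *slot* of a free item is the number of markers that precede it. Give each free item $x$ a nonempty set $H_x\subseteq\{0,\dots,q\}$ of allowed slots, no two of them consecutive. Let $F$ be the set of rankings in which the markers appear in increasing order and each free item has an allowed slot.

Set $f_x(j)=\mathbf 1[j\notin H_x]$ and, using the PD features,
$$g=m^2\sum_{j=1}^{q-1}\varphi_{j,j+1}+\sum_{x\text{ free}}\Big(f_x(0)+\sum_{j=1}^q\big(f_x(j)-f_x(j-1)\big)\varphi_{xj}\Big).\tag{7}$$
If the markers are in order, $g$ counts the free items in forbidden slots. Otherwise $g\ge m^2-q(m-q)\ge1$. So $g$ vanishes on $F$ and is at least $1$ elsewhere.

A swap of consecutive ranks that involves a marker always leaves $F$. Hence *the slots are constant on each component of $F$*.

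*Proof of Theorem 5(i).* Take $m=n$. By Lemma 8, applied after rescaling, the minimizers of any $g_v$ form the set $\mathcal A_r(p)$ of some distribution $p$.

For the AP and the ERR, use (6). There are $\lceil n/2\rceil!\lfloor n/2\rfloor!$ alternating rankings, and no two are adjacent.

For the PD, use (7) with $q=2k$, and allow every free item the $k+1$ even slots. There are at least $(k+1)^{n-2k}$ components.

Theorem 3 concludes in all three cases. ∎

### 4.3 Losses with Few Valleys

Both upper bounds use the same construction. For each $\sigma$, choose a point $\mathbf x_\sigma$ with $\operatorname{argsort}(\mathbf x_\sigma)=\{\sigma\}$. Join some pairs of these points by segments that meet only at common endpoints, and let $\Gamma$ be the union of the points and segments.

Given offsets $b\in\mathbb R^{\mathfrak S_n}$ and $\eta\ge0$, define on each segment
$$\ell_0\big(y,(1-t)\mathbf x_\sigma+t\mathbf x_\tau\big)=(1-t)\big(r(y,\sigma)+b_\sigma\big)+t\big(r(y,\tau)+b_\tau\big)+\eta t(1-t)+c,$$
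where the constant $c$ makes $\ell_0$ nonnegative. There are finitely many segments, and any two are disjoint or meet at a nonzero angle. So all the functions $\ell_0(y,\cdot)$ are $\Lambda$-Lipschitz on $\Gamma$ for some $\Lambda>0$. Let
$$\ell(y,\mathbf s)=\min_{\mathbf x\in\Gamma}\big(\ell_0(y,\mathbf x)+\Lambda\|\mathbf s-\mathbf x\|_2\big)+2\Lambda\operatorname{dist}(\mathbf s,\Gamma).$$

The first term is McShane's $\Lambda$-Lipschitz extension of $\ell_0(y,\cdot)$ [11]. Hence $L(p,\cdot)$ strictly decreases along the segment from any $\mathbf s\notin\Gamma$ to a nearest point of $\Gamma$. All its local minimizers therefore lie on $\Gamma$.

Moreover, $L(p,\cdot)$ is continuous with bounded sublevel sets. The infima defining $\widetilde L$ are thus attained, and $\mathcal A_\ell(p)$ is the set of rankings induced by the global minimizers.

*Proof of Theorem 5(ii).* Let $\mathbf x_\sigma$ give score $n-k$ to item $\sigma(k)$, and join adjacent rankings. The segments are the edges of the permutohedron. Take $b=0$ and $\eta=0$.

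The risk is affine on each edge, and a point of an edge can only induce the rankings of its endpoints. The global minimizers are the vertices of optimal rankings and the edges between two such vertices. So $\ell$ is calibrated.

Group the rankings according to $(S_2,S_4,\dots)$. There are $n!/2^{\lfloor n/2\rfloor}$ classes, each generated by the swaps of ranks $2j-1$ and $2j$. Within a class, the effects of these swaps on $R(p,\cdot)$ add up. For the AP and the ERR, this follows from (1), because the $j$-th swap changes only $S_{2j-1}$. For the PD, each swap reverses a different pair.

Fix a level. The minimum of the risk on a valley is attained on $\Gamma$, hence at a vertex, and no swap of consecutive ranks improves this vertex. Suppose that two such vertices are in the same class. Then every swap on which they differ has zero effect, so a path of constant risk joins them. They therefore lie in the same valley. Hence there are at most as many valleys as classes. ∎

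*Proof of Theorem 6(ii).* Let $E$ be the span of the constants and of the functions $r(y,\cdot)$, $y\in\mathcal Y$. By (1) and Table 1, $E$ lies in the span of the constants and the features, taken with $m=n$. For the AP, $\sum_i\varphi_{ii}$ and $\sum_{i<j}\varphi_{ij}$ are constant. For the PD, $\varphi_{ij}+\varphi_{ji}=1$. In all three cases, counting gives $\dim E\le\overline K_n$.

For each set $T$ of $\overline K_n+1$ rankings, the restriction $E|_T$ is a proper subspace of $\mathbb R^T$. Choose $b\in[0,\varepsilon]^{\mathfrak S_n}$ such that $b|_T\notin E|_T$ for all $T$. Then choose $\eta>0$ smaller than the sup-norm distance from $b|_T$ to $E|_T$, for all $T$.

Since $n\ge3$, we can choose the $\mathbf x_\sigma$ so that no four are coplanar. Join every pair. The risk is strictly concave on each segment, so all local minimizers are vertices. The global minimizers minimize $R(p,\sigma)+b_\sigma$, which gives $\operatorname{bias}(\ell)\le\varepsilon$.

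If $\mathbf x_\sigma$ is a local minimizer, the derivative along the segment towards any $\mathbf x_\tau$ is nonnegative:
$$R(p,\sigma)+b_\sigma\le R(p,\tau)+b_\tau+\eta .$$
So $R(p,\cdot)+b$ is within $\eta$ of a constant on the set of local minimizers. If this set contained some $T$ of size $\overline K_n+1$, then $b|_T$ would be within $\eta$ of $E|_T$, a contradiction. Finally, each valley contains a local minimizer, so $\operatorname{val}(\ell)\le\overline K_n$. ∎

**Remark 1.** With $b=0$, the last construction gives, for any $\eta>0$, a calibrated loss whose local minimizers all have regret at most $\eta$. So the regret of the spurious valleys in Theorem 5 has no positive lower bound that is independent of the loss.

**Remark 2.** The lower bounds use the dependence of $L$ on $p$ only through the continuity of $\widetilde L$. They therefore also hold for losses $\ell(y_1,\dots,y_k,\mathbf s)$ that aggregate $k$ independent feedbacks per query, as in [8], when the target is the ranking risk $R$. The bounds do not depend on $k$.

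## 5 Conclusion

Calibration for the AP, the ERR or the PD requires $(n!)^{1-o(1)}$ valleys. A small bias lowers this number to about $n^2/2$ for the AP and the PD, and to order $2^n$ for the ERR, but no further.

These results concern the risk as a function of the scores. The losses of Section 4.3 show that the bounds are sharp, and we do not claim that they can be evaluated efficiently. Two questions remain open: the leading constant for the ERR, and the optimal number of valleys for a fixed bias as $n$ grows.

## 6 Proof of Theorem 6(i)

We keep the notation of Sections 4.1 and 4.2. A *witness* on $m$ items, with parameters $\gamma,\kappa\in(0,1]$, consists of a vector $u\in[-\frac12,\frac12]^{\mathcal I}$ and a nonzero subspace $V\subseteq\mathbb R^{\mathcal I}$. With $F=\arg\min g_u$, they must satisfy:

* **(a)** $g_u\ge\min g_u+\gamma$ outside $F$;
* **(b)** for all $v\in V$, $g_v$ is constant on each component of $F$;
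* **(c)** for all $v\in V$, the oscillation $\omega(v)=\max_Fg_v-\min_Fg_v$ is at least $\kappa\|v\|_\infty$.

The first lemma turns a witness into a lower bound. The next three construct a witness for each metric.

**Lemma 9.** *Given a witness on $m$ items, let $\varepsilon=\gamma\kappa/(36M^7)$. For all $n\ge m$, every loss on $n$ items with bias at most $\varepsilon$ has $\operatorname{val}(\ell)\ge\dim V+1$.*

*Proof.* First let $n=m$. We apply Theorem 4 with the sup norm on $V$. Set $\lambda=\gamma/(4M)$ and
$$p_v=p[u+\lambda v],\qquad\langle a(\sigma),v\rangle=\theta\lambda\,g_v(\sigma).$$
The map $a$ is constant on components by (b), and condition 2 holds by Lemma 8.

If $\|v\|_\infty\le1$, any two values of $g_v$ differ by at most $M$. By (a), rankings outside $F$ then have regret at least $\theta(\gamma-\lambda M)=\frac34\theta\gamma>\varepsilon$. This is condition 1. Condition 3 follows from (c), because $\dim V\le M$ and
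$$\theta\lambda\kappa=\tfrac94M\varepsilon>(\dim V+1)\varepsilon.$$

Now let $n>m$. Extend the feedbacks in $\mathcal Y_0$ by giving the new items zero relevance, or no edges. Let $\bar\sigma$ be the order that $\sigma\in\mathfrak S_n$ induces on $[m]$, and put $a(\sigma)=a(\bar\sigma)$. Adjacent rankings induce equal or adjacent orders, so $a$ is constant on the components of the sets $F'$ defined below.

For the PD, $r(y,\sigma)=r(y,\bar\sigma)$. The three conditions therefore hold with $F'=\{\sigma:\bar\sigma\in F\}$.

For the AP and the ERR, take $F'=\{\sigma:S_m(\sigma)=[m],\ \bar\sigma\in F\}$. When $S_m(\sigma)=[m]$, we again have $r(y,\sigma)=r(y,\bar\sigma)$. It remains to show that every $\sigma$ with $S_m(\sigma)\neq[m]$ has regret greater than $\varepsilon$.

Move the items of $[m]$ to the top of such a ranking, keeping their order. This increases no $r(y,\cdot)$ with $y\in\mathcal Y_0$. The last of these items moves from a rank at least $m+1$ to rank $m$. For the feedback in which only this item is relevant, $r$ decreases by at least $w_m/2\ge1/(4M)$. This feedback has probability at least $1/(2M)$, so the regret of $\sigma$ is at least $1/(8M^2)>\varepsilon$. ∎

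**Lemma 10.** *For $m\ge8$, the AP has a witness with $\dim V=\frac{m(m+1)}2-5$, $\gamma=1/(2m^2)$, and $\kappa$ an absolute constant.*

*Proof.* Let $g_u$ be one quarter of (6). Then $F$ is the set of alternating rankings and (a) holds. The components of $F$ are singletons, so (b) holds too.

Permutations within the groups have five orbits on $\mathcal I$: the diagonal indices of each group, the pairs within each group, and the pairs across groups. Let $V$ be the space of vectors that sum to zero on each orbit. We prove (c) for $v\in V$, writing $\omega=\omega(v)$.

Fix two items $i,i'$ of the same group $G_e$, where $e\in\{1,2\}$. Set
$$\Delta_0=v_{ii}-v_{i'i'},\qquad\Delta_j=v_{ij}-v_{i'j}\quad(j\ne i,i').$$
Take an alternating ranking that starts with a set $S$ of $k-1$ items, followed by $i,j,i'$, where $k\in\{e,e+2,e+4\}$. Such rankings exist because $m\ge8$. Exchanging $i$ and $i'$ gives another alternating ranking, and the two values of $g_v$ differ by
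$$(w_k+w_{k+1})\Big(\Delta_0+\sum_{x\in S}\Delta_x\Big)+w_{k+1}\Delta_j.$$
Since $k\le6$, we obtain
$$\Delta_0+\sum_{x\in S}\Delta_x+\mu_k\Delta_j=O(\omega),\qquad\text{where }\mu_k=\frac{k}{2k+2}.\tag{8}$$

Take $k=e$ and compare two choices of $j$ with the same $S$. This gives a number $\beta$ such that $\Delta_j=\beta+O(\omega)$ for all $j\notin G_e$.

Next take $k=e+2$. The set $S$ contains exactly one item $x\in G_e\setminus\{i,i'\}$, which can be chosen freely. This gives a number $\alpha$ such that $\Delta_x=\alpha+O(\omega)$ for all these $x$.

For $k=e+2t$, equation (8) now reads
$$\Delta_0+(e-1)\beta+t(\alpha+\beta)+\mu_{e+2t}\,\beta=O(\omega),\qquad t=0,1,2.$$
The second difference in $t$ gives $(\mu_e-2\mu_{e+2}+\mu_{e+4})\beta=O(\omega)$. The coefficient is nonzero because $k\mapsto\mu_k$ is strictly concave. Thus $\beta=O(\omega)$. The equations for $t=0$ and $t=1$ then give $\Delta_0=O(\omega)$ and $\alpha=O(\omega)$.

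So transposing two items of a group changes each coordinate of $v$ by $O(\omega)$. Any two indices of an orbit are related by at most two such transpositions, and $v$ has mean zero on each orbit. Hence $\|v\|_\infty=O(\omega)$. ∎

For the PD, we represent products of binary variables by pairwise comparisons. Maksimenko [10] uses this idea to realize Boolean quadric polytopes as faces of linear ordering polytopes.

**Lemma 11.** *For $m\ge20$, the PD has a witness with $\dim V=m^2/2-O(m^{3/2})$, $\gamma=1/(2m^2)$ and $\kappa=1/2$.*

*Proof.* Let $T=\lceil\sqrt m\rceil$ and use $q=2T-1$ markers. Split the free items as evenly as possible into classes $0,\dots,T-1$. Allow class $t$ the slots $t$ and $T+t$. Let $u$ be the vector of coefficients of the features in (7), divided by $2m^2$. Then (a) holds.

Let $V$ consist of the vectors supported on the pairs $(x,x')$ of free items for which the class of $x$ is smaller than that of $x'$. There are $m-O(\sqrt m)$ free items, and each class has $O(\sqrt m)$ of them. So $\dim V=m^2/2-O(m^{3/2})$.

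For a ranking in $F$, let $z_x=1$ if $x$ is in its later slot, and $z_x=0$ otherwise. Every binary vector $z$ occurs. For each of the pairs above,
$$\varphi_{xx'}=z_x(1-z_{x'}).$$
Thus $g_v$ depends only on the slots, which gives (b). Its mixed second difference in $(z_x,z_{x'})$ equals $-v_{xx'}$. Hence $|v_{xx'}|\le2\omega(v)$, which gives (c). ∎

For the ERR, alternating rankings have too few distinct prefixes to reach order $2^n$. We therefore impose alternation only on the middle ranks.

**Lemma 12.** *For all large $m$, the ERR has a witness with $\dim V=(\frac14-o(1))2^m$, $\gamma=1/2$ and $\kappa=1/m$.*

*Proof.* Assume $m\ge20$ and let $k_0=\lfloor m/4\rfloor$, so that $k_0\ge m/10+2$. Set $u_S=\frac12$ if $k_0\le|S|\le m-k_0$ and $h(S)\not\equiv0,1\pmod 4$. Set $u_S=0$ otherwise. Alternating rankings have $g_u=0$, so $F$ is the zero set of $g_u$, and (a) holds.

Note that $h(S_k)\equiv k\pmod2$. A ranking is therefore in $F$ exactly when, for $k_0\le k\le m-k_0$, the residue of $h(S_k)$ modulo 4 is $0$ for even $k$ and $1$ for odd $k$. In particular, on the ranks $k_0+1,\dots,m-k_0$, it places $G_1$ at the odd ranks and $G_2$ at the even ranks.

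A swap of ranks $k$ and $k+1$ changes only $S_k$. If $k_0<k<m-k_0$, this swap breaks the pattern and leaves $F$. So, for these $k$, the prefix $S_k$ is constant on each component of $F$.

Call $(|S\cap G_1|,|S\cap G_2|)$ the *type* of $S$. Call $S$ *central* if both entries of its type are within $m/20$ of $m/4$ and $h(S)\equiv0\pmod4$. A central set has even size, between $0.4m$ and $0.6m$.

For a uniformly random $S$, the condition on the type holds with probability $1-o(1)$. Also, $h(S)+|G_2|$ is binomial with parameters $(m,\frac12)$, so it is asymptotically uniform modulo 4. Hence there are $(\frac14-o(1))2^m$ central sets.

Let $V$ consist of the vectors that are supported on central sets and sum to zero over each type. There are at most $(m+1)^2$ types, so $V$ has the stated dimension. Property (b) holds because central sets have size strictly between $k_0$ and $m-k_0$.

To prove (c), let $S$ be central of size $k$. Let $i\in S$ and $j\notin S$ be in the same group, and put $S'=(S\setminus\{i\})\cup\{j\}$. We build a ranking in $F$ with prefix $S$.

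* Fill the ranks $k_0+1,\dots,k$ with items of $S$ in the alternating pattern. This uses at most $(k-k_0+1)/2$ items of each group, and $S$ has at least $(k-m/10)/2$ of each.
* Fill the ranks $k+1,\dots,m-k_0$ in the same pattern from the complement of $S$. This uses at most $(m-k-k_0+1)/2$ items of each group, and the complement has at least $(m-k-m/10-1)/2$ of each.
* Put the rest of $S$ in the first $k_0$ ranks, and the rest of the complement in the last $k_0$ ranks.

The ranks $k-1,\dots,k+2$ all lie in the alternating part. We may therefore put $i$ at rank $k-1$ or $k$, according to its group, and $j$ two ranks later. Exchanging $i$ and $j$ gives another ranking in $F$. The only prefix of even size that changes is $S$, which becomes $S'$. Hence $|v_S-v_{S'}|\le\omega(v)$.

Any two sets of the same type are linked by at most $m$ such exchanges, and $v$ has mean zero on each type. Thus $\|v\|_\infty\le m\,\omega(v)$. ∎

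*Proof of Theorem 6(i).* Take the witness of Lemma 10, 11 or 12, and set $K_m=\dim V+1$. For $m$ at least some absolute constant $m_0$, we have $K_m\ge2$, $M\le K_m^2$ and $\gamma\kappa\ge M^{-2}$. The threshold of Lemma 9 is then at least $1/(36K_m^{18})\ge K_m^{-24}$. The claim follows with $C=24$. ∎
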